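\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Pone}{\mathcal{P}_1}
\newcommand{\Ptwo}{\mathcal{P}_2}
\newcommand{\Oinf}{\underline{\Omega}}
\newcommand{\Osup}{\overline{\Omega}}
\newcommand{\Win}{\mathsf{Win}}
\newcommand{\fin}{\mathrm{fin}}

\title{Tight memory bounds for energy mean-payoff games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In an energy mean-payoff game, the protagonist has to keep the running sum of one
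weight nonnegative while the long-run average of a second weight is positive (strict
case) or nonnegative (non-strict case). We determine how much memory he needs, for
deterministic strategies whose memory is updated on edges. On a graph with $n$ vertices
and integer weights of absolute value at most $W$, we show that $O((nW)^5)$ memory
states suffice whenever finite memory does, and in particular in the strict case. It
is enough to store a truncated energy level, and no extra initial credit is needed. The
exponent $5$ is optimal: some games with polylogarithmically many vertices require
$\Omega(W^5)$ states, and some games with $W=1$ require $n^5/(\log n)^{O(1)}$ states.
For each fixed $n\geq 4$, the bound is $\Theta(W^3)$. In the non-strict case, where
finite memory may fail, the energy level and a step counter suffice, with a payoff
deficit of $O(\sqrt{k})$ after $k$ steps; this order is optimal. We also solve both
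cases in pseudo-polynomial time, for unknown and for fixed initial credit.
\end{abstract}

\section{Introduction}\label{sec:intro}

In reactive synthesis, a controller is obtained as a winning strategy in a game played
on a graph. The memory of the strategy is the state space of the controller, so bounds
on this memory are a basic part of the analysis of a class of games. For the two
classical quantitative objectives, \emph{mean-payoff}~\cite{EM79,ZP96} and
\emph{energy}~\cite{BFLMS08,CAHS03}, no memory is needed. This changes as soon as
several objectives have to be met together~\cite{CRR14,VCDHRR15}.

\emph{Energy mean-payoff games} were introduced by Bruy\`ere, Hautem, Randour and
Raskin~\cite{BHRR19}. Each edge carries two weights. The protagonist $\Pone$ must meet
an energy objective for the first weight and a mean-payoff objective for the second
one, against an antagonist $\Ptwo$. The main theorem of~\cite{BHRR19} places the
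problem of deciding whether $\Pone$ wins for some initial credit in co-NP. When the
mean-payoff inequality is strict, the theorem also gives a pseudo-polynomial algorithm
and winning strategies with exponential memory. When it is non-strict, infinite memory
is needed in general, and a winning strategy is assembled from an infinite sequence of
finite-memory ones.

The size of these strategies is left largely undetermined. Let $||E||$ be the largest
absolute weight and let $H=|V|\cdot||E||$. The upper bound of~\cite{BHRR19} comes from
a reduction to energy games of dimension $d=4$. As observed there, it is polynomial in
$H$ thanks to~\cite{JLS15}. However, the strategies of~\cite{JLS15} handle $d$
counters, each bounded by $(4H)^{2(d+2)^3}$, an exponent equal to $432$ for $d=4$. The
lower bound of~\cite{BHRR19} is linear in $||E||$. We close this gap.

\paragraph{Main contributions.}
We prove that $25H^5$ memory states suffice for $\Pone$ in the strict case, and also in
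the non-strict case provided that he can win with finite memory at all
(Theorem~\ref{thm:upper}). The strategy stores only the level of a battery of bounded
capacity, and it does not need a larger initial credit. Here memory is updated on
edges; a memory that reads vertices costs an extra factor $O(|V|)$.

We then show that the exponent $5$ is optimal, both in $||E||$ and in $|V|$
(Theorem~\ref{thm:lower}). For no $\epsilon>0$ is there a bound of the form
$|V|^{O(1)}\cdot||E||^{5-\epsilon}$ or $f(||E||)\cdot|V|^{5-\epsilon}$. When the number
of vertices is a fixed constant at least $4$, the optimal exponent of $||E||$ is $3$
instead. The same bounds hold for two-dimensional energy games with unknown initial
credit (Corollary~\ref{cor:energy}).

The construction also improves the non-strict part of the theorem of~\cite{BHRR19}.
Whenever $\Pone$ wins, he can do so by looking only at the current vertex, the energy
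level and the number $k$ of steps played, while keeping the accumulated payoff above
$-O(H^4\sqrt{k})$. The dependence on $k$ is optimal. Finally, we obtain
pseudo-polynomial algorithms for non-strict inequalities and for a fixed initial credit,
two cases that the algorithm of~\cite{BHRR19} does not cover.

\paragraph{Related work.}
Chatterjee, Randour and Raskin~\cite{CRR14} show that exponential memory is sufficient
and necessary in multi-dimensional energy games. Their lower bound uses an unbounded
number of dimensions. For a fixed dimension, polynomial bounds are due to
Chaloupka~\cite{Cha13} for two dimensions and unit weights, and pseudo-polynomial ones
to Jurdzi\'nski, Lazi\'c and Schmitz~\cite{JLS15} in general; see also~\cite{CJLS17}.
To our knowledge, the optimal exponent of the memory was not known in dimension two.

Our upper bound builds on several known ideas. Reducing a game with several weights to
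one-dimensional games by linear combinations is the hyperplane separation technique of
Chatterjee and Velner~\cite{CV13}, and our algorithm for the unknown credit follows
their scheme. Switching between local strategies when a counter crosses a threshold
appears in~\cite{Cha13,JLS15}. Truncated energy levels are the weak upper bounds
of~\cite{BFLMS08}. For almost-sure energy mean-payoff objectives in Markov decision
processes, Dantam and Mayr~\cite{DM24} use such a level to alternate between two
memoryless strategies, and they prove exponential upper and lower bounds on the memory.
In the presence of an antagonist we use up to $H^2+1$ modes, and the main work is to
account for the cost of moving between them. Our lower bound uses the classical
evaluation of a circuit by claims and challenges~\cite{CKS81}, together with a counting
argument on the states of a strategy.

Our algorithms call a solver for one-dimensional mean-payoff games as a black box. The
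recent polynomial-time solvers (see~\cite{Com26} and the references there) can be used
for this, but none of our results depends on them.

\paragraph{Structure of the paper.}
Section~\ref{sec:prelim} fixes the definitions and presents two examples.
Section~\ref{sec:upper} constructs the strategies and the algorithms.
Section~\ref{sec:lower} proves the lower bounds.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Game structures.}
A \emph{game structure} $G=(V,V_1,V_2,E,w)$ consists of a finite directed graph $(V,E)$
without dead ends, a partition of $V$ into the vertices $V_1$ of $\Pone$ and $V_2$ of
$\Ptwo$, and weights $w=(w_1,w_2):E\to\Z^2$. We assume that the largest absolute weight
$||E||$ is at least $1$, and we put $H=|V|\cdot||E||$. A \emph{play} $\rho$ is an
infinite path, and $\rho[0,k]$ is its prefix with $k$ edges. The weight $w(\pi)$ of a
finite path $\pi$ is the sum of the weights of its $|\pi|$ edges. Cycles need not be
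simple. Vectors are compared componentwise.

A \emph{slope} is a rational number $\lambda\geq0$. We write
$\ell_\lambda(z)=\lambda z_1+z_2$ for $z\in\Z^2$, and $w^\lambda=\lambda w_1+w_2$. One
can think of $\lambda$ as the price of one unit of energy. Every path decomposes into
simple cycles and one simple path. Hence, for every path $\pi$ of a subgraph of $G$,
\begin{align}
w^\lambda(\pi)&\geq-(1+\lambda)H
  &&\text{if all cycles of the subgraph have } w^\lambda\geq0,\label{eq:path}\\
w_1(\pi)&\geq-H
  &&\text{if all cycles of the subgraph have } w_1\geq0.\label{eq:pathone}
\end{align}
A set $X\subseteq V$ is \emph{closed} if each vertex of $X\cap V_1$ has a successor in
$X$ and each vertex of $X\cap V_2$ has all its successors in $X$. It then induces a game
structure $G[X]$.

\paragraph{Strategies.}
A \emph{strategy} of a player selects an outgoing edge after each finite path that ends
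in one of his vertices. A strategy $\sigma$ of $\Pone$ has \emph{memory size} $|M|$ if it
is given by a finite set $M$, an initial element $m_0\in M$, an update function
$M\times E\to M$ and a next-move function $M\times V_1\to V$. Given an initial vertex
$v_0$, we denote by $G(\sigma)$ the graph of the \emph{states} $(v,m)$ that are reachable
from $(v_0,m_0)$ when $\Pone$ follows $\sigma$. Its edges inherit their weights from $G$.
We say that $(v,m)$ is a state \emph{over} $v$.

The machines of~\cite{BHRR19} read vertices instead of edges. They are a special case of
ours, so our lower bounds apply to them unchanged. Conversely, they simulate ours with
$|V|\cdot|M|+1$ memory states by storing the previous vertex.

A strategy is \emph{memoryless} if $|M|=1$. For a memoryless strategy $\sigma$ of $\Pone$
in $G[X]$, a \emph{$\sigma$-edge} is an edge of $G[X]$ that is selected by $\sigma$ or
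leaves a vertex of $V_2$. A \emph{$\sigma$-cycle} is any cycle made of $\sigma$-edges.

A \emph{battery strategy} of capacity $U$ for the initial credit $c_0$ has memory
$\{0,\dots,U\}$, initial value $\min(c_0,U)$ and update $b\mapsto\min(U,b+w_1(e))$. It
must ensure that $b+w_1(e)$ is never negative. Its memory size is $U+1$.

\paragraph{Objectives.}
Let $c_0\in\N$ and ${\sim}\in\{>,\geq\}$. The objective $\Oinf^\sim(c_0)$ is the set of
plays $\rho$ such that
\[
c_0+w_1(\rho[0,k])\geq0\ \text{ for all }k
\qquad\text{and}\qquad
\liminf_{k\to\infty}\tfrac1k\,w_2(\rho[0,k])\sim0 .
\]
The objective $\Osup^\sim(c_0)$ is defined with $\limsup$ instead. These are the four
\emph{energy mean-payoff objectives} with credit $c_0$. The smallest is $\Oinf^>(c_0)$
and the largest is $\Osup^\geq(c_0)$. We call $c_0+w_1(\rho[0,k])$ the \emph{energy
level} and $w_2(\rho[0,k])$ the \emph{payoff} at time $k$. A strategy of $\Pone$
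\emph{wins} an objective from $v_0$ if the objective contains all plays from $v_0$ that
are consistent with the strategy.

Let $\Win^\sim$ be the set of vertices from which $\Pone$ wins $\Osup^\sim(c_0)$ for
some $c_0$. Let $\Win^\fin$ be the set of vertices from which he wins $\Osup^\geq(c_0)$
for some $c_0$ with finite memory. After any consistent prefix, the remainder of a
winning strategy is winning with the current energy level as credit. Therefore these
sets are closed, and the corresponding winning strategies never leave them.

\paragraph{Decision problems.}
For each of the four objectives, the \emph{unknown credit problem} asks, given $G$ and
$v_0$, whether $\Pone$ wins from $v_0$ for some $c_0$. This is the problem studied
in~\cite{BHRR19}. In the \emph{fixed credit problem}, $c_0$ is part of the input.

\paragraph{Basic facts.}
We use the memoryless determinacy of mean-payoff games in the following form.

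\begin{theorem}[\cite{EM79,ZP96}]\label{thm:mp}
Consider a finite game with one rational weight function $g$, and let
${\sim}\in\{>,\geq\}$. The set $Y$ of vertices from which $\Pone$ can ensure a mean
payoff $\sim0$ is the same for $\liminf$ and $\limsup$. It is closed, and $\Pone$ has a
memoryless strategy $\sigma$ on $Y$ such that $g(C)\sim0$ for every $\sigma$-cycle $C$.
For integer weights, $Y$ can be computed in pseudo-polynomial time.
\end{theorem}

A finite-memory strategy $\sigma$ is \emph{nonnegative} if $w(C)\geq(0,0)$ for every
cycle $C$ of $G(\sigma)$.

\begin{lemma}\label{lem:potential}
A finite-memory strategy $\sigma$ wins $\Osup^\geq(c_0)$ for some $c_0$ if and only if it
is nonnegative. In that case there is a map $x=(x_1,x_2)$ from the states of $G(\sigma)$
to $\Z^2$ such that
\begin{equation}\label{eq:potential}
x(s')\leq x(s)+w(\pi)\qquad\text{for every path $\pi$ of $G(\sigma)$ from $s$ to $s'$.}
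\end{equation}
\end{lemma}

\begin{proof}
Player $\Ptwo$ can reach any cycle of $G(\sigma)$ and repeat it forever, so a winning
strategy is nonnegative. Conversely, if $\sigma$ is nonnegative, both weights are bounded
from below on the paths of $G(\sigma)$, so $\sigma$ wins for some credit. We then let
$x_j(s)$ be the least $w_j$-weight of a path from the initial state to $s$.
\end{proof}

\paragraph{Introductory examples.}
The following two games will be analyzed in Section~\ref{sec:lower}.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[>=latex,every node/.style={font=\small}]
\node[circle,draw] (v) at (0,0) {$v_0$};
\node[rectangle,draw,minimum size=7mm] (o) at (5,0) {$o$};
\node[circle,draw,minimum size=8mm] (a) at (5,2) {$a$};
\node[circle,draw,minimum size=8mm] (b) at (5,-2) {$a'$};
\draw[->] (v) edge[loop left] node {$(Q,1-Q)$} (v);
\draw[->] (v) -- (o);
\draw[->] (o) to[bend left=20] (a);
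\draw[->] (a) to[bend left=20] node[right] {$z=(-Q-1,Q)$} (o);
\draw[->] (o) to[bend right=20] (b);
\draw[->] (b) to[bend right=20] node[right] {$z'=(-Q-2,Q+1)$} (o);
\draw[->] (a) -- node[above left] {$(0,-Q)$} (v);
\draw[->] (b) -- node[below left] {$(0,-Q)$} (v);
\end{tikzpicture}
\caption{A game that requires $\Omega(Q^3)$ memory states. Only $o$ belongs to $\Ptwo$.
Unlabeled edges have weight $(0,0)$.}\label{fig:four}
\end{figure}

\begin{example}\label{ex:four}
In Figure~\ref{fig:four}, $\Pone$ buys energy at $v_0$ and sells it at a slightly better
price on the cycles through $o$. The margin is so small that he needs about $Q^2$ sales
to pay for one return to $v_0$. Moreover, $\Ptwo$ chooses the size of each sale, and
$\Pone$ can rarely afford to round his record of the energy level. This will force
$\Omega(Q^3)$ memory states.
\end{example}

\begin{example}[\cite{BHRR19}]\label{ex:two}
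Let $\Pone$ own two vertices, $v_0$ with a loop of weight $(1,-1)$ and $v_1$ with a loop
of weight $(-1,1)$. They are joined in both directions by edges of weight $(0,-1)$. He
wins $\Oinf^\geq(0)$ by staying longer and longer in each loop, but no finite-memory
strategy wins.
\end{example}

\section{Upper bounds}\label{sec:upper}

The goal of this section is the following theorem.

\begin{theorem}\label{thm:upper}
Let $G$ be a game structure, and suppose that $\Pone$ wins from $v_0$ one of the four
energy mean-payoff objectives with credit $c_0$.
\begin{enumerate}
\item If the inequality is strict, or if some winning strategy has finite memory, then
$\Pone$ wins the same objective, with the same credit, by a battery strategy of memory
size at most $25H^5$. This size is also at most $25\kappa H^3$, where $\kappa$ is the
number of simple cycles of $G$.
\item If the inequality is non-strict, then $\Pone$ wins the same objective, with the same
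credit, by a strategy that depends only on the current vertex, the energy level and the
time. This strategy ensures $w_2(\rho[0,k])\geq-\gamma H^4\sqrt k$ for all $k$, where
$\gamma$ is an absolute constant.
\end{enumerate}
Moreover, for all four objectives, the unknown and the fixed credit problems can be solved
in pseudo-polynomial time.
\end{theorem}

We first extract from the winning region a family of memoryless strategies, indexed by the
price of energy. We then combine them so that $\Pone$ puts a higher price on energy when
his battery is lower.

\subsection{Good sets and ladders}

\begin{definition}
A closed set $X$ is \emph{$\sim$-good} if, for every slope $\lambda$, $\Pone$ has a
memoryless strategy $\sigma$ in $G[X]$ such that $w^\lambda(C)\sim0$ for all
$\sigma$-cycles $C$.
\end{definition}

\begin{lemma}\label{lem:good}
The set $\Win^\sim$ is $\sim$-good.
\end{lemma}

\begin{proof}
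The plays of a strategy that wins $\Osup^\sim(c_0)$ stay in $\Win^\sim$ and satisfy
$w^\lambda(\rho[0,k])\geq w_2(\rho[0,k])-\lambda c_0$. So $\Pone$ ensures a $\limsup$
mean payoff $\sim0$ for $w^\lambda$ from every vertex of $G[\Win^\sim]$. We conclude by
Theorem~\ref{thm:mp}.
\end{proof}

A slope $\lambda$ is \emph{critical} if $\lambda=0$, or if $w^\lambda(C)=0$ for some
simple cycle $C$ of $G$ with $w_1(C)\neq0$. Let $0=\lambda_0<\lambda_1<\dots<\lambda_K$ be
the critical slopes. Each can be written $p/q$ with integers $0\leq p\leq H$ and
$1\leq q\leq H$. Hence $K\leq\min(H^2,\kappa)$ and $\lambda_K\leq H$. If
$\lambda_{i+1}=p/q$, then $\lambda_{i+1}-\lambda_i\geq1/(Hq)$ and
$1+\lambda_{i+1}\leq2H/q$. Therefore
\begin{equation}\label{eq:gap}
1+\lambda_{i+1}\leq2H^2(\lambda_{i+1}-\lambda_i).
\end{equation}

\begin{lemma}\label{lem:sign}
Let $C$ be a simple cycle and $\mu$ a slope. Suppose that $w^\mu(C)>0$, or that
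$w^\mu(C)\geq0$ and $\mu$ is not critical. Then $w^\lambda(C)\geq0$ when $\lambda$ is the
largest critical slope $<\mu$ or the smallest critical slope $>\mu$. If
$\mu\geq\lambda_K$, then $w_1(C)\geq0$.
\end{lemma}

\begin{proof}
The claims are clear if $w_1(C)=0$. Otherwise, the affine map
$\lambda\mapsto w^\lambda(C)$ vanishes on $[0,\infty)$ only at a critical slope. It is
thus positive at $\mu$ and remains positive on each side until a critical slope is met.
\end{proof}

\begin{definition}
A \emph{ladder} on a closed set $X$ is a family $(\sigma_i^-,\sigma_i^+)_{0\leq i\leq K}$
of memoryless strategies of $\Pone$ in $G[X]$ such that, for all $i$:
\begin{itemize}
\item[(L1)] every cycle in which each edge is a $\sigma_i^-$-edge or a $\sigma_i^+$-edge
has $w^{\lambda_i}\geq0$;
\item[(L2)] every $\sigma_i^+$-cycle has $w^{\lambda_{i+1}}\geq0$ if $i<K$, and
$w_1\geq0$ if $i=K$.
\end{itemize}
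The ladder is \emph{strict} if the inequality in (L1) is always strict. It is
\emph{overlapping} if
\begin{itemize}
\item[(L3)] for $i>0$, every $\sigma_i^-$-cycle has $w^{\lambda_{i-1}}\geq0$.
\end{itemize}
\end{definition}

It is enough to check these conditions on simple cycles.

\begin{proposition}\label{prop:ladder}
\leavevmode
\begin{enumerate}
\item Every $\geq$-good set has a ladder.
\item Every $>$-good set has a strict overlapping ladder.
\item The set $\Win^\fin$ has an overlapping ladder.
\end{enumerate}
\end{proposition}

\begin{proof}
For item~1, let $\sigma_i^-=\sigma_i^+$ be the strategy provided by goodness for a slope
in $(\lambda_i,\lambda_{i+1})$, where $\lambda_{K+1}=\infty$. For item~2, use the slope
$\lambda_i$ itself. In both cases Lemma~\ref{lem:sign} gives the required inequalities.

For item~3, choose a nonnegative strategy from each vertex of $\Win^\fin$, and take the
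disjoint union of the graphs $G(\sigma)$ of these strategies. The vertices that have a
state over them are exactly those of $\Win^\fin$. Let $x$ be given by
Lemma~\ref{lem:potential}. For a slope $\mu$ and $v\in\Win^\fin$, let $h_\mu(v)$ be the
minimum of $\ell_\mu(x(s))$ over the states $s$ over $v$, and let $s_\mu(v)$ attain it.
Let $\tau_\mu$ be the memoryless strategy that plays at $v$ the move made in $s_\mu(v)$.

If $(v,v')$ is a $\tau_\mu$-edge, then $s_\mu(v)$ has a successor over $v'$.
By~\eqref{eq:potential},
\begin{equation}\label{eq:h}
h_\lambda(v')\leq h_\lambda(v)+w^\lambda(v,v')
\end{equation}
for every slope $\lambda$ such that $s_\mu(v)$ also attains $h_\lambda(v)$. This applies
to $\lambda=\mu$. Since there are finitely many states, it also applies to
$\lambda=\lambda_i$ when $\mu$ is close enough to $\lambda_i$.

For a small enough rational $\eta>0$, put $\sigma_i^+=\tau_{\lambda_i+\eta}$ for all $i$,
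$\sigma_i^-=\tau_{\lambda_i-\eta}$ for $i>0$, and $\sigma_0^-=\sigma_0^+$. Summing
\eqref{eq:h} along a cycle with $\lambda=\lambda_i$ gives (L1). Summing it with
$\lambda=\lambda_i\pm\eta$ and applying Lemma~\ref{lem:sign} gives (L2) and (L3).
\end{proof}

\subsection{Properties of the ladder strategy}

Fix a ladder on $X$ and an integer $L\geq2H$. We define thresholds and a capacity by
\[
t_i=2H+(K-i)L\quad(0\leq i\leq K),\qquad t_{-1}=+\infty,\qquad t_{K+1}=-\infty,\qquad
U=t_0+H .
\]
The \emph{ladder strategy with spacing $L$} stores a \emph{level} $b\leq U$ and a
\emph{mode} $i\in\{0,\dots,K\}$. Initially $b=2H$ and $i=K$. One step goes as follows.
\begin{enumerate}
\item At his vertices, $\Pone$ plays $\sigma_i^+$ if $b<t_i$, and $\sigma_i^-$ otherwise.
\item When an edge $e$ is taken, $b$ becomes $\min(U,b+w_1(e))$.
\item If now $b\leq t_{i+1}$, the mode becomes $i+1$. If $b\geq t_{i-1}$, it becomes $i-1$.
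\end{enumerate}
A step changes $b$ by at most $H$. So the invariant $t_{i+1}<b<t_{i-1}$ is preserved, and
$|b-t_i|\leq H$ whenever mode $i$ is entered. Truncation at $U$ can only occur in mode $0$.

A \emph{restart} replaces $b$ by $\min(b,2H)$, sets the mode to $K$, and may change the
spacing. Restarts will be used for non-strict inequalities.

\begin{lemma}\label{lem:safe}
Along a play $\rho$ of the ladder strategy, with restarts at arbitrary times, the level at
time $k$ satisfies $0\leq b\leq2H+w_1(\rho[0,k])$.
\end{lemma}

\begin{proof}
The upper bound is immediate. Consider a maximal interval of time during which
$b<2H=t_K$. It begins with $b\geq H$. Throughout the interval the mode is $K$, the
strategy $\sigma_K^+$ is played, and neither truncations nor restarts affect $b$. By (L2)
and~\eqref{eq:pathone}, the level falls at most $H$ below its value at the beginning.
\end{proof}

Let $\Gamma_L$ be the graph of the triples $(v,b,i)$ with $v\in X$, $0\leq b\leq U$ and
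$t_{i+1}<b<t_{i-1}$. Its edges are the possible steps of the ladder strategy between such
triples. A level is compatible with at most two modes, so $\Gamma_L$ has at most
$2|V|(U+1)$ vertices.

\begin{lemma}\label{lem:cycle}
Let $C$ be a cycle of $\Gamma_L$.
\begin{enumerate}
\item We have $w_2(C)\geq-20H^3|C|/L$.
\item If the ladder is overlapping and $L=21H^3$, then $w_2(C)\geq0$. If it is moreover
strict, then $w_2(C)>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose first that the mode $i$ is constant on $C$. If $i>0$, there is no truncation and
$w_1(C)=0$. If $i=0$, then $\lambda_i=0$. In both cases $w_2(C)=w^{\lambda_i}(C)$, and
all claims follow from (L1).

Otherwise, cut $C$ at the changes of mode. This gives paths that we call \emph{phases}. A
phase played in mode $j$ is a \emph{descent} if it leads to mode $j+1$, and an
\emph{ascent} if it leads to mode $j-1$. As $C$ is a cycle, for each $i<K$ the descents in
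mode $i$ can be matched one-to-one with the ascents in mode $i+1$.

A phase $\pi$ in mode $j$ starts in the band $|b-t_j|\leq H$ and ends outside it. Write
$\pi=\pi'\pi''$, cutting at the last position in the band. If $j>0$, then
$w_1(\pi')\leq2H$, and if $j=0$, then $\lambda_j=0$. So (L1) and~\eqref{eq:path} give
\begin{equation}\label{eq:first}
w_2(\pi')\geq-\lambda_jw_1(\pi')-(1+\lambda_j)H\geq-3(1+\lambda_j)H .
\end{equation}
Since a step changes $b$ by at most $H$, all positions of $\pi''$, including the first,
have $b<t_j$ in a descent and $b>t_j$ in an ascent. Thus $\pi''$ follows $\sigma_j^+$ in a
descent and $\sigma_j^-$ in an ascent. It contains no truncation, as there is no ascent in
mode $0$.

For a descent in mode $i$, we have $w_1(\pi'')\leq-(L-H)$. By (L2)
and~\eqref{eq:path}, $w_2(\pi'')\geq\lambda_{i+1}(L-H)-(1+\lambda_{i+1})H$. Together
with~\eqref{eq:first}, this yields
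\begin{equation}\label{eq:down}
w_2(\pi)\geq\lambda_{i+1}L-5(1+\lambda_{i+1})H .
\end{equation}
For an ascent in mode $i+1$, we have $w_1(\pi'')\leq L+H$. All $\sigma_{i+1}^-$-cycles
have $w^\mu\geq0$ for $\mu=\lambda_{i+1}$ by (L1), and also for $\mu=\lambda_i$ if (L3)
holds. For such a $\mu$ we get $w_2(\pi'')\geq-\mu(L+H)-(1+\mu)H$, and therefore
\begin{equation}\label{eq:up}
w_2(\pi)\geq-\mu L-5(1+\lambda_{i+1})H .
\end{equation}
By~\eqref{eq:down} and~\eqref{eq:up}, a matched pair has total payoff at least
\begin{equation}\label{eq:pair}
(\lambda_{i+1}-\mu)L-10(1+\lambda_{i+1})H .
\end{equation}
With $\mu=\lambda_{i+1}$ this is at least $-20H^2$. Each phase changes the level by at
least $L-H\geq L/2$, so a pair has at least $L/H$ edges. This proves item~1. With
$\mu=\lambda_i$ and $L=21H^3$, the quantity~\eqref{eq:pair} is positive
by~\eqref{eq:gap}. This proves item~2.
\end{proof}

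\subsection{Winning strategies for $\Pone$}

We first construct strategies for the credit $2H$.

\begin{proposition}\label{prop:win}
If $X$ is $\sim$-good, then $\Pone$ wins $\Oinf^\sim(2H)$ from every vertex of $X$. In the
non-strict case he can also ensure $w_2(\rho[0,k])\geq-O(H^4\sqrt k)$ for all $k$, with an
absolute implied constant. In particular, $\Win^\sim$ is the largest $\sim$-good set.
\end{proposition}

\begin{proof}
In the strict case, $\Pone$ plays the ladder strategy of a strict overlapping ladder with
$L=21H^3$. The energy condition holds by Lemma~\ref{lem:safe}. By Lemma~\ref{lem:cycle},
all cycles of the finite graph $\Gamma_L$ have positive payoff, so the $\liminf$ mean
payoff is positive.

In the non-strict case, he takes any ladder and plays in rounds $r=0,1,2,\dots$ Round $r$
begins with a restart, uses the spacing $L=2^{r+1}H$ and lasts $4^r$ steps. The energy
condition again holds by Lemma~\ref{lem:safe}. Any initial part of round $r$ is a path of
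$\Gamma_L$, which we decompose into cycles and a simple path. By Lemma~\ref{lem:cycle},
the cycles lose at most $4^r\cdot20H^3/L=10\cdot2^rH^2$ in total. The simple path loses at
most $2H(U+1)=O(2^rH^4)$, because $U=KL+3H$ and $K\leq H^2$. A prefix of length $k\geq1$
only meets rounds with $2^r\leq2\sqrt k$. Summing over these rounds gives the bound on the
payoff, and hence a nonnegative $\liminf$ mean payoff.

The last assertion now follows from Lemma~\ref{lem:good}.
\end{proof}

To handle smaller credits, we use a finite one-dimensional game $G^\sim_{\rm low}$. Its
vertices are the pairs $(v,c)\in\Win^\sim\times\{0,\dots,2H-1\}$, owned by the owner of
$v$, and two sinks $\top$ and $\bot$ with loops of weight $1$ and $-1$. An edge $e=(v,v')$
of $G[\Win^\sim]$ leads from $(v,c)$ to $(v',c+w_1(e))$ with weight $w_2(e)$. If
$c+w_1(e)$ is negative it leads to $\bot$ instead, and if $c+w_1(e)\geq2H$ it leads to
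$\top$. Edges into the sinks have weight $0$.

\begin{proposition}\label{prop:credit}
Let $v_0\in\Win^\sim$ and $c_0\in\N$. The following assertions are equivalent.
\begin{enumerate}
\item $\Pone$ wins $\Oinf^\sim(c_0)$ from $v_0$.
\item $\Pone$ wins $\Osup^\sim(c_0)$ from $v_0$.
\item Either $c_0\geq2H$, or $\Pone$ can ensure a mean payoff $\sim0$ from $(v_0,c_0)$ in
$G^\sim_{\rm low}$.
\end{enumerate}
If they hold in the non-strict case, then $\Pone$ can win while ensuring
$w_2(\rho[0,k])\geq-\gamma H^4\sqrt k$ for all $k$, where $\gamma$ is an absolute constant.
\end{proposition}

\begin{proof}
By Proposition~\ref{prop:win}, we may assume that $c_0<2H$. The first assertion implies
the second. A strategy that wins $\Osup^\sim(c_0)$, when played in $G^\sim_{\rm low}$,
avoids $\bot$ and either reaches $\top$ or achieves a $\limsup$ mean payoff $\sim0$. So the
second assertion implies the third.

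Assume the third. Player $\Pone$ follows the memoryless strategy of Theorem~\ref{thm:mp} in
$G^\sim_{\rm low}$. It avoids $\bot$, and its cycles have weight $\sim0$, so the play is
winning if the energy level stays below $2H$. If the energy level reaches $2H$, he switches
to the strategy of Proposition~\ref{prop:win}. Up to the switch, the payoff is at least
$-2H|V|\cdot||E||=-2H^2$ by cycle decomposition. This gives the first assertion and the
bound.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Since $\Oinf^\sim(c_0)\subseteq\Osup^\sim(c_0)$, it is enough to start from a strategy
$\tau$ that wins $\Osup^\sim(c_0)$ and to produce strategies that win $\Oinf^\sim(c_0)$.

\medskip\noindent\textbf{Battery strategies.}
Let $X=\Win^>$ in the strict case. In the non-strict case, take $\tau$ with finite memory
and let $X=\Win^\fin$. The plays of $\tau$ stay in $X$. By Lemma~\ref{lem:good} and
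Proposition~\ref{prop:ladder}, $X$ has an overlapping ladder, which is strict in the strict
case. Let $L=21H^3$, so that $U=21KH^3+3H$.

Consider the one-dimensional game on $X\times\{0,\dots,U\}$ in which an edge $e=(v,v')$ of
$G[X]$ leads from $(v,c)$ to $(v',\min(U,c+w_1(e)))$ with weight $w_2(e)$. If
$c+w_1(e)<0$, it leads instead to a sink with a loop of weight $-1$. From
$(v_0,\min(c_0,U))$, let $\Pone$ follow $\tau$ until $c\geq2H$, and from then on the ladder
strategy. If the switch never happens, the play is a play of $\tau$ without truncation.
After a switch we always have $c\geq b\geq0$, since $c$ and $b$ undergo the same monotone
update, and Lemma~\ref{lem:cycle} applies. In both cases the sink is avoided and the
$\limsup$ mean payoff is $\sim0$.

By Theorem~\ref{thm:mp}, $\Pone$ has a memoryless strategy in this finite game that avoids
the sink and ensures a $\liminf$ mean payoff $\sim0$. In $G$ this is a battery strategy of
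capacity $U$. The energy level is always at least $c$, so the strategy wins
$\Oinf^\sim(c_0)$. Its memory size is $U+1\leq25\max(K,1)H^3$, and
$\max(K,1)\leq\min(H^2,\kappa)$.

\medskip\noindent\textbf{Non-strict inequalities.}
Call a tuple $(v,c,k,y)$ \emph{safe} if $\Pone$, starting at $v$ at time $k$ with energy
level $c$ and payoff $y\in\Z$, can ensure that at all times $k'\geq k$ the energy level is
nonnegative and the payoff is at least $-\gamma H^4\sqrt{k'}$. The tuple $(v_0,c_0,0,0)$
is safe by Proposition~\ref{prop:credit}. For given $(v,c,k)$, the set of safe values of
$y$ is upward closed and bounded from below. If it is nonempty and $v\in V_1$, choose a
move that leads to a safe tuple when $y$ is the least safe value. The same move then does
so for every safe value of $y$. All moves of $\Ptwo$ preserve safety. The resulting strategy
depends only on $(v,c,k)$ and visits only safe tuples, as required.

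\medskip\noindent\textbf{Algorithms.}
Let $T$ be the set of slopes $p/q$ with integers $0\leq p\leq2H$ and $1\leq q\leq2H$. It
contains all critical slopes, a slope strictly between any two consecutive ones (their
mediant), and a slope above $\lambda_K$. Thus every slope gives the same signs to all
simple cycles as some slope of $T$, and goodness only has to be tested on $T$.

Start with $X=V$. For each $\lambda\in T$, compute the set $Y$ of Theorem~\ref{thm:mp} for
$w^\lambda$ in $G[X]$. If some $Y$ differs from $X$, replace $X$ by $Y$ and repeat. The set
$X$ remains closed, and it contains $\Win^\sim$ by Lemma~\ref{lem:good}. At the end it is
$\sim$-good, so $X=\Win^\sim$ by Proposition~\ref{prop:win}. This takes $O(|V|H^2)$
mean-payoff games, whose weights are at most $4H\cdot||E||$ in absolute value once
denominators are cleared. By Proposition~\ref{prop:credit}, this solves the unknown credit
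problem for all four objectives, and the fixed credit problem needs one more mean-payoff
game, with at most $2H|V|+2$ vertices.
\end{proof}

\section{Lower bounds}\label{sec:lower}

We now show that the exponents $5$ and $3$, and the order $\sqrt k$, in
Theorem~\ref{thm:upper} cannot be improved. We say that a game with initial vertex $v_0$
\emph{requires $m$ states} if $\Pone$ wins all four objectives with finite memory for some
credit, while every nonnegative strategy has memory size at least $m$. By
Lemma~\ref{lem:potential}, this bound then applies to every finite-memory strategy that
wins any of the four objectives, with any credit.

\begin{theorem}\label{thm:lower}
\leavevmode
\begin{enumerate}
\item For every power of two $Q\geq2^{12}$, some game with $(\log Q)^{O(1)}$ vertices and
$||E||=7Q$ requires $2^{-37}Q^5$ states. So does some game with $Q(\log Q)^{O(1)}$ vertices
and $||E||=1$.
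\item The four-vertex game of Example~\ref{ex:four}, in which $||E||=Q+2$, requires
$\Omega(Q^3)$ states.
\item In Example~\ref{ex:two}, every play $\rho$ that meets the energy condition with
credit $c_0$ satisfies $\min_{j\leq k}w_2(\rho[0,j])\leq c_0+1-\sqrt k$ for all $k$.
\end{enumerate}
\end{theorem}

The plan for item~1 is as follows. A counting lemma shows that trading energy at one price
with a small margin, as in Example~\ref{ex:four}, takes $\Omega(Q^3)$ states. We then build
a small game in which $\Pone$ has to trade at $\Omega(Q^2)$ different prices, and must use
different states for different prices.

\subsection{Counting the states of a strategy}

Let $\sigma$ be a nonnegative strategy, and let $x$ be as in Lemma~\ref{lem:potential}.
Once a slope $\lambda$ is fixed, we call $h(s)=\ell_\lambda(x(s))$ the \emph{height} of the
state $s$. By~\eqref{eq:potential}, a path $\pi$ from $s$ to $s'$ satisfies
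$h(s')\leq h(s)+w^\lambda(\pi)$.

\begin{lemma}\label{lem:count}
Let $\lambda\in[\frac12,1]$ be a slope, $o$ a vertex, $h_0$ a real number and $Q,r$
positive integers. Let $z,z'\in\Z^2$ be linearly independent, with negative first
coordinates and with $\ell_\lambda(z),\ell_\lambda(z')\in[0,\frac1{2r}]$. Call a state
\emph{low} if it is over $o$ and has height $<h_0+Q$. Suppose that
\begin{itemize}
\item some state over $o$ has height at most $h_0$, and
\item from every low state, $G(\sigma)$ has a path of weight $z$ and a path of weight $z'$
that end over $o$.
\end{itemize}
Then there are at least $Qr^2/2$ low states.
\end{lemma}

\begin{proof}
Fix $t\in\{0,\dots,Q-1\}$. Among the states over $o$ of height at most $h_0+t$, let $s_t$
be one that minimizes $x_1$. Let $a,a'\in\N$ with $1\leq a+a'\leq r$. From $s_t$, follow
$a$ paths of weight $z$ and then $a'$ paths of weight $z'$. This is possible because each
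endpoint has height at most $h_0+t+\frac12$, and is therefore low. The final state $s$
satisfies
\begin{equation}\label{eq:exact}
x(s)\leq x(s_t)+az+a'z' .
\end{equation}
In particular $x_1(s)<x_1(s_t)$, so $h(s)>h_0+t$ by the choice of $s_t$.

Both sides of~\eqref{eq:exact} are integer vectors. If they were different, we would have
$h(s)\leq h(s_t)+\frac12-\min(\lambda,1)\leq h_0+t$, a contradiction. So~\eqref{eq:exact}
is an equality. By linear independence, different pairs $(a,a')$ give different states.
There are at least $r^2/2$ pairs, and the resulting states have heights in
$(h_0+t,\,h_0+t+\frac12]$. These $Q$ intervals are disjoint.
\end{proof}

\subsection{Construction of the game}

Fix a power of two $Q\geq2^{12}$ and let $N=Q^2/2^{10}$.

\paragraph{Fractions.}
By a \emph{fraction} we mean a rational $p/q$, in lowest terms, with $1\leq q\leq Q$. For
$0\leq j<N$, \emph{cell $j$} is the open interval $(\frac jN,\frac{j+1}N)$. An index $j$ is
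\emph{regular} if $N/2\leq j\leq N-2$ and each of the cells $j$ and $j+1$ contains at least
two fractions.

\begin{lemma}\label{lem:regular}
There are at least $N/4$ regular indices.
\end{lemma}

\begin{proof}
Call a cell \emph{bad} if it contains at most one fraction. One open half of a bad cell
contains no fraction. So the cell contains an interval of length $\frac1{4N}$ whose points
are at distance at least $\frac1{8N}$ from all fractions. Let $\xi$ be such a point. By
Dirichlet's approximation theorem, there are integers $p$ and $1\leq q\leq Q$ with
$|q\xi-p|<1/Q$. Then $\frac q{8N}<\frac1Q$, that is, $q<Q/2^7$.

For a given $q$, the set of $\xi\in[0,1]$ such that $q\xi$ is within $1/Q$ of an integer has
measure $2/Q$. The intervals above therefore have total length at most $2^{-6}$, and there
are at most $N/16$ bad cells. Each bad cell excludes at most two indices, which leaves at
least $N/2-1-N/8\geq N/4$ regular ones.
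\end{proof}

For $1\leq j\leq N$, let $f^-(j)$ be the largest fraction $<j/N$, and let
$f^+(j)<f^{++}(j)$ be the two smallest fractions $>j/N$. They all lie in $[0,2]$. They can
be computed from $j$ in time $(\log Q)^{O(1)}$. Indeed, finding a fraction in a given
interval with rational endpoints is an integer program in the two variables $p,q$, which is
solvable in polynomial time~\cite{Len83}. Distinct fractions are at least $1/Q^2$ apart, so
$O(\log Q)$ bisection steps isolate the nearest one on either side of a given rational.
Consequently, Boolean circuits of size $(\log Q)^{O(1)}$ compute the binary digits of the
numerators and denominators of $f^-(j)$, $f^+(j)$ and $f^{++}(j)$ from those of $j$.

\paragraph{A program for binary search.}
We use a sequence of $(\log Q)^{O(1)}$ Boolean \emph{variables}. The first one, $g_0$, is
the constant $1$. Each other variable is either a \emph{gate}, that is, a Boolean function
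of two earlier variables, or a \emph{query}. There are $\log_2N$ queries. Their values are
read as the binary digits of an index $j\in\{0,\dots,N-1\}$, most significant first.

A \emph{register} is a formal sum $R=\sum_{a=1}^dy_au_a$, where the $y_a$ are variables and
the $u_a\in\Z^2$ are constants. Given variables that hold the binary digits of $q\leq Q$
and $p\leq2Q$, we obtain a register of value $(q,-p)$, or of value $(-q,p)$, by using
signed powers of two as coefficients. All our registers have this form, so the absolute
values of the coordinates of $u_1,\dots,u_d$ add up to less than $6Q$.

The \emph{pivot} of a query $g$ is the index $j'\in\{1,\dots,N-1\}$ whose digits are the
values of the earlier queries, followed by one $1$ and then by zeros. Before $g$, we insert
gates that compute $f^-(j')$ and $f^+(j')$. We associate with $g$ the registers
\[
R_g^1=(q,-p)\ \text{ where }p/q=f^-(j'),\qquad
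R_g^0=(-q,p)\ \text{ where }p/q=f^+(j').
\]
After the last query, further gates provide two \emph{output registers}
\[
Z=(-q,p)\ \text{ where }p/q=f^+(j+1),\qquad
Z'=(-q,p)\ \text{ where }p/q=f^{++}(j+1).
\]
Let $\beta_j$ be the assignment in which $g_0=1$, the queries spell $j$, and all gates are
evaluated correctly.

\begin{lemma}\label{lem:program}
Let $\lambda\in[\frac jN,\frac{j+1}N]$ be a slope, and evaluate all registers under
$\beta_j$.
\begin{enumerate}
\item The form $\ell_\lambda$ is positive on $Z$, on $Z'$, and on $R_g^{\beta_j(g)}$ for
every query $g$.
\item If $\lambda$ lies strictly between two fractions of cell $j$, then $\ell_\lambda$ is
negative on $R_g^{1-\beta_j(g)}$ for every query $g$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $\ell_\lambda(q,-p)=q(\lambda-p/q)=-\ell_\lambda(-q,p)$. The claim on $Z$ and $Z'$
follows from $\lambda<f^+(j+1)$. Let $g$ have pivot $j'$. If $\beta_j(g)=1$, then
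$j'\leq j$. Hence $f^-(j')<\lambda$, and under the hypothesis of item~2 also
$f^+(j')<\lambda$. If $\beta_j(g)=0$, then $j'\geq j+1$. Hence $f^+(j')>\lambda$, and under
the hypothesis of item~2 also $f^-(j')>\lambda$.
\end{proof}

\paragraph{The game $G_Q$.}
The game has an initial vertex $v_0\in V_1$, a vertex $o\in V_2$, and a \emph{claim}
$[g,\alpha]\in V_1$ for each variable $g$ and each $\alpha\in\{0,1\}$. Edges have weight
$(0,0)$ unless stated otherwise.

A \emph{ring} for a register $R=\sum_{a=1}^dy_au_a$ at a vertex $v$ consists of new
vertices $n_a\in V_1$ and $n_{a,\alpha}\in V_2$, for $1\leq a\leq d$ and
$\alpha\in\{0,1\}$, with the following edges:
\begin{itemize}
\item an edge from $v$ to $n_1$;
\item an edge from $n_a$ to $n_{a,\alpha}$ of weight $\alpha u_a$, by which $\Pone$
\emph{announces} that $y_a=\alpha$;
\item an edge from $n_{a,\alpha}$ to $n_{a+1}$, where $n_{d+1}=v$, by which $\Ptwo$
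\emph{accepts};
\item an edge from $n_{a,\alpha}$ to $[y_a,\alpha]$ of weight $(0,-6Q)$, by which $\Ptwo$
\emph{challenges}.
\end{itemize}
The game is assembled as follows.
\begin{itemize}
\item The vertex $v_0$ has a loop of weight $(1,-1)$ and an edge to $o$.
\item At $o$ there are two rings, one for $Z$ and one for $Z'$.
\item For a query $g$, there is a ring for $R_g^\alpha$ at $[g,\alpha]$.
\item For a gate $g=\varphi(g',g'')$ and each pair with $\varphi(\alpha',\alpha'')=\alpha$,
the claim $[g,\alpha]$ has an edge to a new vertex of $\Ptwo$, whose successors are
$[g',\alpha']$ and $[g'',\alpha'']$. By taking this edge, $\Pone$ announces that
$g'=\alpha'$ and $g''=\alpha''$.
\item The claim $[g_0,1]$ has a loop of weight $(0,1)$.
\item Every vertex of $V_1\setminus\{v_0\}$ has a \emph{reset} edge to $v_0$ of weight
$(0,-7Q)$.
\end{itemize}
The \emph{gadget} of $o$, or of a claim, consists of this vertex and the new vertices
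attached to it. An edge from one gadget to another never enters the gadget of $o$, and if
it leaves the gadget of a claim, it leads to a claim on an earlier variable. Every cycle
contains a vertex of $\Pone$. The game has $(\log Q)^{O(1)}$ vertices, and $||E||=7Q$.

\subsection{Memory requirements in the game $G_Q$}

Once an index $j$ is fixed, we call a claim or an announcement \emph{true} if it agrees
with $\beta_j$, and \emph{false} otherwise.

\begin{proposition}\label{prop:gqgood}
The set of all vertices of $G_Q$ is $>$-good.
\end{proposition}

\begin{proof}
For $\lambda>1$, let $\Pone$ take the loop at $v_0$ and reset everywhere else. The only
simple cycle is then this loop, which has $w^\lambda=\lambda-1>0$.

For $\lambda\leq1$, choose $j$ with $\lambda\in[\frac jN,\frac{j+1}N]$. Let $\sigma$ move
from $v_0$ to $o$ and reset in the gadgets of false claims. In all other gadgets, $\sigma$
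never resets and makes only true announcements. Let $Y$ be the union of these other
gadgets, without the vertices of $\Ptwo$ that follow a false announcement. No $\sigma$-edge
leaves $Y$, and every vertex of $\Pone$ outside $Y$ leads into $Y$ in at most two steps. So
every $\sigma$-cycle lies in $Y$, and hence in a single gadget. A simple $\sigma$-cycle is
thus the loop at $[g_0,1]$, or one turn of a ring for $Z$, $Z'$ or $R_g^{\beta_j(g)}$ with
true announcements. It has $w^\lambda>0$ by Lemma~\ref{lem:program}.
\end{proof}

\begin{proposition}\label{prop:gqmemory}
Every nonnegative strategy from $v_0$ in $G_Q$ has memory size at least $2^{-37}Q^5$.
\end{proposition}

\begin{proof}
Let $\sigma$ be such a strategy. Fix a regular index $j$ and a slope $\lambda$ strictly
between two fractions of cell $j$. Then $\frac12<\lambda<1$. Let $h_0$ be the least height
of a state over $v_0$. As in Lemma~\ref{lem:count}, a state is low if it is over $o$ and
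has height $<h_0+Q$.

Any part of one turn of a ring has $w^\lambda\leq6Q$. Together with a final challenge it
has $w^\lambda\leq0$, and together with a final reset it has $w^\lambda\leq-Q$.

\medskip\noindent\textbf{False claims.}
We show that from every state over a false claim $[g,\alpha]$, the graph $G(\sigma)$ has a
path with $w^\lambda\leq-Q$ to a state over $v_0$. We use induction on the position of $g$
in the program. At $[g_0,0]$, the only edge is the reset. If $g$ is a gate, then $\Pone$
either resets or makes a false announcement on one of its two inputs. In the second case,
$\Ptwo$ moves to the corresponding false claim at no cost, and the induction hypothesis
applies.

If $g$ is a query, let $\Ptwo$ accept all true announcements and challenge the first false
one. By Lemma~\ref{lem:program}, each complete turn with true announcements has
$w^\lambda<0$, and so strictly decreases the height. As $G(\sigma)$ is finite, there are
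only finitely many such turns. Eventually $\Pone$ either resets, and we are done, or is
challenged. In the second case an earlier false claim is reached by a path with
$w^\lambda\leq0$, and the induction hypothesis applies.

\medskip\noindent\textbf{Low states.}
Let $s$ be a low state. Let $\Ptwo$ enter either ring at $o$ and accept all true
announcements. Suppose that $\Pone$ resets or makes a false announcement during this turn.
Using a challenge and the previous paragraph in the second case, we find a state over $v_0$
of height at most $h(s)-Q<h_0$, which is impossible. So the turn is completed with true
announcements. This gives paths from $s$ to states over $o$ whose weights are the values
$z$ and $z'$ of $Z$ and $Z'$ under $\beta_j$.

The vectors $z$ and $z'$ have negative first coordinates. They are linearly independent
because $f^+(j+1)\neq f^{++}(j+1)$. Since $j$ is regular, both fractions lie in cell $j+1$.
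Therefore
\[
0<\ell_\lambda(z),\ \ell_\lambda(z')\leq\frac{2Q}N=\frac1{2r},
\qquad\text{where }r=Q/2^{12}.
\]
The loop at $v_0$ has $w^\lambda<0$. So in a state over $v_0$ of height $h_0$, the strategy
moves to $o$, and it reaches a state of height at most $h_0$. By Lemma~\ref{lem:count},
there are at least $Qr^2/2=2^{-25}Q^3$ low states.

\medskip\noindent\textbf{Different indices.}
Suppose that $s$ is low for the regular index $j$. Consider the path from $s$ on which
$\Ptwo$ enters the ring for $Z$ and accepts everything until the play returns to $o$. This
path is determined by $s$ and $\sigma$ alone. Its weight $(-q,p)$ is such that $p/q$ lies in
cell $j+1$. Hence $s$ determines $j$, and the sets of low states of different regular
indices are disjoint. By Lemma~\ref{lem:regular}, there are at least
$\frac N4\cdot2^{-25}Q^3=2^{-37}Q^5$ states over the single vertex $o$. They have pairwise
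different memory contents.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
If the set of all vertices of a game is $>$-good, then $\Pone$ wins all four objectives with
finite memory and credit $2H$, by Proposition~\ref{prop:win} and Theorem~\ref{thm:upper}.
So $G_Q$ requires $2^{-37}Q^5$ states by Propositions~\ref{prop:gqgood}
and~\ref{prop:gqmemory}.

Now replace each edge of $G_Q$ by a path of $7Q$ edges through new vertices, with weights in
$\{-1,0,1\}^2$ and the same total weight. The new game has $Q(\log Q)^{O(1)}$ vertices.
Memoryless strategies and the weights of their cycles are unchanged, so its vertex set is
$>$-good. By composing the updates along each new path, a nonnegative strategy in this game
gives a nonnegative strategy in $G_Q$ with the same memory. This proves item~1.

Consider the game of Figure~\ref{fig:four} with $Q\geq7$. For $\lambda>\frac{Q-1}Q$, let
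$\Pone$ always move to $v_0$. For $\lambda<\frac Q{Q+1}$, let him always move to $o$. In
both cases all cycles have $w^\lambda>0$, so the vertex set is $>$-good. Take a nonnegative
strategy and the slope $\lambda=\frac{Q-2}{Q-1}$. The loop at $v_0$ has
$w^\lambda=-\frac1{Q-1}$, while $\ell_\lambda(z)=\frac2{Q-1}$ and
$\ell_\lambda(z')=\frac3{Q-1}$. Let $h_0$ be the least height of a state over $v_0$. A state
that attains it moves to a state over $o$ of height at most $h_0$. From a state over $o$ of
height $<h_0+Q$, whichever of $a$ and $a'$ is chosen by $\Ptwo$, the strategy returns to
$o$, since otherwise it would reach a state over $v_0$ of height $<h_0$.
Lemma~\ref{lem:count} with $r=\lfloor(Q-1)/6\rfloor$ proves item~2.

For item~3, let $D=c_0-\min_{j\leq k}w_2(\rho[0,j])$. On any prefix, $-(w_1+w_2)$ is the
number of moves between $v_0$ and $v_1$. Hence $\rho[0,k]$ contains at most $D$ such moves,
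and its energy levels lie in $[0,D]$. Each of its at most $D+1$ blocks of consecutive loops
then has length at most $D$. So $k\leq D+(D+1)D<(D+1)^2$, which is the claim.
\end{proof}

Our bounds transfer to \emph{two-dimensional energy games}. In such a game, $\Pone$ has to
maintain $c+w(\rho[0,k])\geq(0,0)$ for all $k$, where $c\in\N^2$ is an initial credit.

\begin{corollary}\label{cor:energy}
If $\Pone$ wins a two-dimensional energy game for some initial credit, then he wins it, for
a possibly larger initial credit, with memory size at most
$25H^3\min(H^2,\kappa)$. The lower bounds in items~1 and~2 of Theorem~\ref{thm:lower} also
hold for these games.
\end{corollary}

\begin{proof}
If $\Pone$ wins a multi-dimensional energy game for some credit, then he does so with finite
memory~\cite{VCDHRR15}. A finite-memory strategy wins the two-dimensional energy game for
some credit exactly when it is nonnegative. We conclude by Lemma~\ref{lem:potential} and
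Theorems~\ref{thm:upper} and~\ref{thm:lower}.
\end{proof}

\end{document}
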